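# Self-Tuning Without Step-Size Decay: Stability and Exact Regret of the Constant-Gain Gradient Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic way to control an unknown linear plant is to fit a predictor by normalized stochastic gradient descent with a constant step size, and to act greedily on the fit. Without noise, this scheme has been known to be stable since 1980. With noise its parameters drift, and existing guarantees either send the step size to zero or add a safeguard against the drift. We show that regulation under random noise needs neither change. For every identifiable minimum-phase plant, every step size and every admissible initialization, the unmodified scheme is almost surely stable, converges to the minimum-variance controller and attains the optimal average cost. Coloured noise is allowed under a positive-real condition. If the noise has moments of all orders, the regret is asymptotic to $K\sqrt T$, where $K$ is explicit and does not depend on the step size. The drift causes the convergence: the control law is scale-invariant, so the growing parameter norm lowers the effective learning rate. Two standard remedies perform worse. Any weight decay makes the regret linear, and the classical vanishing step size can push the regret exponent arbitrarily close to one.

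**Keywords:** Online Control, Self-Tuning Regulator, Scale Invariance, Constant Learning Rate

## 1 Introduction

The self-tuning regulator of Åström and Wittenmark (1973) is among the oldest algorithms for learning to control. At each step it updates a linear predictor of the next output, then chooses the input that makes the prediction zero. It never explores. Its cheapest version updates the predictor by a single normalized gradient step.

One line of work treats this version without noise. Goodwin, Ramadge and Caines (1980) proved global stability for step sizes in $(0,2)$. This guarantee is fragile. Bounded disturbances can destabilize schemes of this type (Egardt, 1979), and slowly drifting estimates can produce bursts after long quiet periods (Anderson, 1985). Dead zones, projection and leakage were introduced to stop the drift.

A second line of work treats random noise by letting the step size decay like $1/t$. The regulator then attains the optimal average cost (Goodwin, Ramadge and Caines, 1981) and, for identifiable plants, converges to the optimal controller (Becker, Kumar and Wei, 1985).

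These results leave a question between them. *Is the original constant-step algorithm stable under random noise, and what does it cost?* Ordinary regression suggests a discouraging answer, because constant-step SGD has a permanent error floor and so incurs linear regret.

The closed loop behaves differently. The greedy input depends only on the direction of the parameter vector, and each gradient is orthogonal to that vector. Noise therefore increases the norm, and a larger norm makes the direction move more slowly. The difficulty is to make this argument global. The controller divides by an estimate that can come arbitrarily close to zero, so the signals have no a priori bound.

We prove three results.

- **Stability and optimality.** For every constant step size, the regulator is almost surely stable, self-tuning and optimal, although its parameter norm diverges like $\sqrt T$ (Theorem 2). No stabilizing initial controller and no knowledge of the sign of the input gain are needed.
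- **Exact regret.** The regret satisfies $R_T/\sqrt T\to K$ almost surely. The constant $K$ is independent of the step size and the initialization (Theorem 3).
- **The cost of stopping the drift.** Weight decay forces linear regret. The classical vanishing step size can give regret at least $T^{1-\delta}$ for any $\delta>0$ (Propositions 4 and 5).

To our knowledge, Theorem 2 is the first proof of stability or optimality for the unmodified constant-step gradient regulator under persistent random noise.

**Scope and limitations.** We treat scalar plants with unit delay, a zero reference and i.i.d. innovations. The guarantees are asymptotic and do not bound the initial transient. The main theorems assume identifiability, which excludes an explicit algebraic set of plants. For those plants we bound only a normalized regret (Lemma 7). Least-squares regulators achieve smaller regret, at quadratic rather than linear cost per step. Sections 3–5 give the model, results and proof outline, and the appendices contain complete proofs.

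## 2 Related Work

**Self-Tuning Regulation.** The closest result is that of Becker, Kumar and Wei (1985). They observed that the updates are orthogonal to the iterate and that its norm increases. With their vanishing step size the norm stays bounded, and the iterate converges to a random multiple of the true parameter. Kumar and Praly (1987) extended the analysis to tracking. These proofs use the squared parameter error as a Lyapunov function and need its noise increments to be summable. With a constant step size, that error diverges.

The role of positive realness goes back to Ljung (1977). For robust modifications, see Ioannou and Kokotović (1984) and Praly, Lin and Kumar (1989).

Least-squares regulators have a separate theory. It includes stability (Guo and Chen, 1991), logarithmic regret (Lai and Wei, 1987; Guo, 1995) and finite-time bounds (Singh et al., 2023). Liu (2026) recently established stability and consistency with an unknown input gain and no modification of the estimate. These algorithms also use vanishing gains.

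**Scale-Invariant Optimization.** Salimans and Kingma (2016) noted that norm growth reduces the effective learning rate of normalized weights. Arora, Li and Lyu (2019) derived stationarity rates for smooth scale-invariant losses at arbitrary learning rates. Gao et al. (2026) follow the angle to a reference direction through the norm and an inner product, and show that norm growth ends directional instability in whitened batch-normalized regression.

We use the same two quantities in Lemma 1. Comparing their growth is also the argument behind the perceptron bound (Novikoff, 1962). In our setting there is no fixed objective, since the learner generates its own data and can make those data explode.

## 3 Problem Setup

**Plant.** Let $z$ denote the backward shift. The input $u_t$ and output $y_t$ satisfy
$$A(z)y_{t+1}=B(z)u_t+C(z)w_{t+1},\qquad t\ge0 .$$
The polynomials are unknown, with $A(0)=C(0)=1$, $\deg A,\deg C\le p$ and $\deg B\le q-1$. The integers $p,q\ge1$ are known. Set $G=(C-A)/z$ and
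$$\varphi_t=(y_t,\dots,y_{t-p+1},u_t,\dots,u_{t-q+1})^\top .$$
We identify $\theta\in\mathbb R^{p+q}$ with the pair of polynomials $(f,g)$ for which $\theta^\top\varphi_t=f(z)y_t+g(z)u_t$. Let $\theta_*=(G,B)$.

**Regret.** Let $\mathcal F_t=\sigma(w_s:s\le t)$. The control error $e_t=y_{t+1}-w_{t+1}$ is $\mathcal F_t$-measurable, and the plant equation becomes
$$C(z)e_t=\theta_*^\top\varphi_t. \tag{1}$$
The minimum-variance controller is $\theta_*^\top\varphi_t=0$, and the optimal average of $y_t^2$ is the noise variance. The regret is $R_T=\sum_{t<T}e_t^2$.

**Gradient Regulator.** Fix a step size $\eta>0$, a regularizer $\epsilon>0$ and a memory parameter $\lambda\in[0,1)$. At time $t$, choose $u_t$ and update the parameter by
$$\theta_t^\top\varphi_t=0,\qquad n_t=\lambda n_{t-1}+\epsilon+\|\varphi_t\|^2,\qquad \theta_{t+1}=\theta_t+\eta\,\frac{\varphi_t}{n_t}\,y_{t+1}. \tag{2}$$
The update is a gradient step on $\frac12(y_{t+1}-\theta^\top\varphi_t)^2$. For $\lambda=0$ it is normalized LMS, also called the projection algorithm.

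The initial signals, $n_{-1}\ge0$ and $\theta_0$ are deterministic. We require only that the coordinate of $\theta_0$ multiplying the current input is nonzero.

**Assumption 1 (Noise).** The variables $(w_t)_{t\in\mathbb Z}$ are i.i.d., have no atoms, and have mean zero, variance $\sigma^2$ and finite fourth moment.

The coordinate multiplying $u_t$ changes by $\eta u_t(e_t+w_{t+1})/n_t$. It therefore stays nonzero almost surely, and (2) is well defined.

**Assumption 2 (Minimum phase and positive realness).** The polynomial $B$ has no zeros in $|z|\le1$. In addition, either $C=1$, or $\lambda>0$ and $\operatorname{Re}C(z)>0$ for $|z|\le\lambda^{-1/2}$.

White noise is thus allowed for every $\lambda$. Every strictly positive real $C$ is allowed when $\lambda$ is close enough to one. The open-loop plant may be unstable.

**Assumption 3 (Identifiability).** The polynomials $G$ and $B$ are coprime, and $\deg G=p-1$ or $\deg B=q-1$.

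This says that there is no minimum-variance controller of lower order. It implies that the linear map $(f,g)\mapsto Bf-Gg$ has kernel $\mathbb R\theta_*$.

Asymptotic statements hold almost surely. Constants in $\lesssim$ and $O(\cdot)$ may depend on the plant, the algorithm and the sample path, but not on time.

## 4 Main Results

Since the input is unchanged when $\theta_t$ is rescaled, we measure progress by the angle $\vartheta_t\in[0,\pi]$ between $\theta_t$ and $\theta_*$. Define
$$\zeta_t=\frac{\varphi_t}{n_t},\qquad \alpha_t=\frac{e_t^2}{n_t},\qquad E_T=\sum_{t<T}\alpha_t,\qquad M_T=\sum_{t<T}\theta_*^\top\zeta_t\,w_{t+1}.$$
We call $E_T$ the normalized regret. Note that $\|\zeta_t\|^2\le1/n_t\le1/\epsilon$.

**Lemma 1 (Norm and Alignment).** *Under Assumptions 1 and 2, there is $\gamma>0$ such that, uniformly in $0\le s\le t$,*
$$\|\theta_{t+1}\|^2=\|\theta_t\|^2+\eta^2\|\zeta_t\|^2y_{t+1}^2, \tag{3}$$
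$$\theta_*^\top(\theta_t-\theta_s)\ge\eta\gamma(E_t-E_s)+\eta(M_t-M_s)-O(1). \tag{4}$$

Thus the norm never decreases, and every control error moves the parameter along $\theta_*$.

### 4.1 The Constant-Step Regulator

The limits below involve the stationary signals of the optimally controlled plant. Let $\bar\varphi_t$ be the regressor formed from $\bar y_t=w_t$ and $\bar u_t=-B(z)^{-1}G(z)w_t$. Put
$$\bar n_t=\sum_{j\ge0}\lambda^j(\epsilon+\|\bar\varphi_{t-j}\|^2),\qquad \bar\zeta_t=\bar\varphi_t/\bar n_t,\qquad \bar\psi_t=C(z)^{-1}\bar\varphi_t .$$
The vectors $\bar\varphi_t,\bar\zeta_t,\bar\psi_t$ lie in $U=\theta_*^\perp$. Define
$$H=\mathbb E[\bar\zeta_0\bar\psi_0^\top],\qquad Q=\sigma^2\,\mathbb E[\bar\zeta_0\bar\zeta_0^\top],\qquad \Psi=\mathbb E[\bar\psi_0\bar\psi_0^\top].$$
None of these matrices depends on $\eta$ or on the initialization.

**Theorem 2 (Stability, Optimality and Self-Tuning).** *Under Assumptions 1–3, for every $\eta>0$, the regulator (2) satisfies the following almost surely.*

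1. ***Stability.*** $\sum_{t<T}(y_t^2+u_t^2)=O(T)$.
2. ***Optimality.*** $R_T=o(T)$ *and* $T^{-1}\sum_{t<T}y_t^2\to\sigma^2$.
3. ***Self-tuning with drift.*** $\vartheta_T\to0$ *and* $\|\theta_T\|/\sqrt T\to\eta\sqrt{\operatorname{tr}Q}$.

**Theorem 3 (Exact Regret).** *Suppose in addition that $w_0$ has finite moments of all orders. The equation $H^\top P+PH=\Psi$ has a unique solution on $U$, and this solution is positive definite. Extend it by $P\theta_*=0$. Then, for every $\eta>0$, almost surely*
$$\lim_{T\to\infty}\frac{R_T}{\sqrt T}=K:=\frac{2\|\theta_*\|\operatorname{tr}(PQ)}{\sqrt{\operatorname{tr}Q}}\in(0,\infty).$$

The theorems have two further consequences.

- The restriction $\eta<2$, familiar from normalized LMS in regression, is unnecessary in regulation.
- The effective learning rate $\eta/\|\theta_t\|$ is asymptotic to $(t\operatorname{tr}Q)^{-1/2}$. The loop selects this schedule whatever step size is supplied.

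### 4.2 Two Supporting Comparisons

The first comparison concerns leakage, known in machine learning as weight decay.

**Proposition 4 (Weight Decay Forces Linear Regret).** *Let Assumptions 1 and 2 hold, and fix $\mu\in(0,1)$. Replace the update in (2) by $\theta_{t+1}=(1-\mu)\theta_t+\eta\zeta_ty_{t+1}$. Then $\liminf_T R_T/T>0$ almost surely.*

The second concerns the classical stochastic gradient regulator. It is a closed-loop instance of the known sensitivity of $1/t$ schedules to their constant (Nemirovski et al., 2009).

**Proposition 5 (Vanishing Steps Can Give Nearly Linear Regret).** *Consider $y_{t+1}=u_t+w_{t+1}$ with $p=q=1$, under Assumption 1. Replace the normalizer in (2) by $n_t=1+\sum_{s\le t}\|\varphi_s\|^2$. For every $\eta>0$ and $\delta\in(0,1)$, there is an initialization such that, with probability at least $1-\delta$, we have $R_T\ge T^{1-\delta}$ for all large $T$.*

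## 5 Proof Overview

### 5.1 Norm Growth

We first reduce stability to convergence of the normalized error. Write $\chi_t=\varphi_t-\bar\varphi_t$ and $Y_t=1+\sum_{j\ge0}\nu^jw_{t-j}^2$, where $\nu<1$ is fixed in Appendix A.

**Lemma 6 (Small Gain).** *Under Assumptions 1 and 2, on the event $\alpha_t\to0$,*
$$e_t^2+\|\chi_t\|^2+\|\zeta_t-\bar\zeta_t\|^2=o(Y_t).$$

A very large burst can almost freeze the parameter for a long time. We therefore measure time by the intrinsic clock $\tau_T=\sum_{t<T}\|\zeta_t\|^2$.

**Lemma 7 (Growth of the Norm).** *Under Assumptions 1 and 2,*
$$\tau_T\to\infty,\qquad \|\theta_T\|\sim\eta\sigma\sqrt{\tau_T},\qquad E_T=O(\sqrt T),\qquad \liminf_T\cos\vartheta_T\ge0 .$$

### 5.2 Convergence of the Direction

The central estimate shows that a wrong direction produces errors at a definite rate in the intrinsic clock. It holds however large the state is.

**Lemma 8 (Misalignment Produces Errors).** *Let Assumptions 1–3 hold and let $N=p+q$. There are $p_*>0$ and events $\mathcal A_t\in\mathcal F_{t+N}$ with $\mathbb P(\mathcal A_t\mid\mathcal F_t)\ge p_*$, for which the following holds. Whenever $\|\theta_t\|\sin\vartheta_t$ exceeds a constant,*
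$$\sum_{s=t}^{t+N}\alpha_s\gtrsim\mathbf 1_{\mathcal A_t}\|\zeta_t\|^2\sin^2\vartheta_t .$$

Theorem 2 then follows in three steps.

**Step 1: divide time into epochs.** In epoch $k$ the clock runs from $k^2$ to $(k+1)^2$. The norm is close to $\eta\sigma k$, and the martingale fluctuations are $o(k)$.

**Step 2: gain alignment in each epoch.** If the angle stays away from zero, Lemma 8 adds an amount of order $k$ to the normalized regret. By (4), the cosine then rises by a fixed amount. It can never fall by more than $o(1)$ within an epoch.

**Step 3: return to real time.** Once $\vartheta_t\to0$, we have $\alpha_t\to0$, and Lemma 6 gives stability.

### 5.3 The Regret Constant

After alignment, the controller moves much more slowly than the signals. This permits averaging.

Call a matrix process $Z_t=Z(w_t,w_{t-1},\dots)$ *regular* if, for every $k$, it lies in $L^k$ and resampling $w_{t-j}$ changes it in $L^k$ by an amount exponentially small in $j$.

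**Lemma 9 (Averaging).** *Let $Z_t$ be regular. Almost surely, every bounded sequence with $\|x_{t+1}-x_t\|\le t^{-1/2+o(1)}$ satisfies*
$$\sum_{t<T}x_t^\top(Z_t-\mathbb EZ_0)x_t=o\Big(\sqrt T+\sum_{t<T}\|x_t\|^2\Big).$$

Applying this lemma to the increments of $\theta_t^\top P\theta_t$ balances the regret against the injected noise and identifies $K$.

## 6 A Worked Illustration

Take $y_{t+1}=ay_t+bu_t+w_{t+1}$ with $b\ne0$, and use $\lambda=0$ and $\epsilon=1$. Assumptions 2 and 3 hold for every $a$. The space $U$ is a line. With $v=w_0\sqrt{1+a^2/b^2}$, Theorem 3 gives
$$K=\sigma\sqrt{a^2+b^2}\;\frac{\mathbb E[v^2]\,\sqrt{\mathbb E[v^2/(1+v^2)^2]}}{\mathbb E[v^2/(1+v^2)]}.$$
For $a=0$, $b=1$ and noise uniform on $[-1,1]$, this is
$$K=\frac{\sqrt{(\pi-2)/24}}{3(1-\pi/4)}\approx0.339 .$$
Every constant step size yields this limit. On the same plant, weight decay gives linear regret and the classical vanishing step size can give nearly linear regret.

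## 7 Conclusion

For identifiable minimum-phase plants under random noise, the constant-step gradient regulator is stable and optimal without modification. Its parameter drift supplies a $t^{-1/2}$ learning-rate schedule, and the leading term of its regret does not depend on the nominal step size. We leave open whether overparameterized plants, for which we control only the normalized regret, can have recurrent large bursts.

## Appendix A. Preliminaries and Proof of Lemma 1

We use two standard martingale facts (Hall and Heyde, 1980, Chapter 2). Let $d_{t+1}$ be martingale differences and let $f_t$ be adapted.

- **Strong law.** If the conditional variances of $d_{t+1}$ are bounded, then $\sum_{t<T}f_td_{t+1}=o(\sum_{t<T}f_t^2)+O(1)$.
- **Burkholder–Rosenthal inequality.** If their conditional fourth moments are bounded and $\sum_tf_t^2\le L$ for a deterministic $L$, then $\mathbb E\sup_T|\sum_{t<T}f_td_{t+1}|^4=O(L^2)$.

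**Filter bounds.** Write $1/C(z)=\sum_j\omega_jz^j$. By Assumption 2 we can choose $\varrho\in(0,1)$ such that the coefficients of $1/B$ are $O(\varrho^j)$ and $|\omega_j|\lesssim(\varrho\sqrt\lambda)^j$, with $0^0=1$. Fix $\nu\in(\max(\lambda,\varrho),1)$.

We have $y_t-\bar y_t=e_{t-1}$. Substituting this into (1) gives $B(z)(u_t-\bar u_t)=A(z)e_t$. Hence
$$\|\chi_t\|^2\lesssim\varrho^t+\sum_{j=0}^t\varrho^je_{t-j}^2. \tag{5}$$
Inverting (1) gives
$$e_t=\sum_{j=0}^t\omega_j\,\theta_*^\top\varphi_{t-j}+O(\varrho^t). \tag{6}$$
Since $\lambda^j\|\varphi_{t-j}\|^2\le\lambda^jn_{t-j}\le n_t$, it follows that
$$e_{t-j}^2\lesssim n_t\qquad(0\le j\le\deg C). \tag{7}$$
In particular, $\alpha_t$ is bounded.

The bounds $n_t,\bar n_t\ge\epsilon$ and $\|\bar\varphi_t\|\le\sqrt{\bar n_t}$ give
$$\|\zeta_t-\bar\zeta_t\|\le\epsilon^{-1}\big(\|\chi_t\|+2|\sqrt{n_t}-\sqrt{\bar n_t}|\big).$$
Both square roots are weighted $\ell^2$ norms. The triangle inequality therefore yields
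$$\|\zeta_t-\bar\zeta_t\|^2\lesssim\lambda^{t+1}+\sum_{j=0}^t\lambda^j\|\chi_{t-j}\|^2. \tag{8}$$
The bounds (5)–(8) do not use the parameter update.

**Proof of Lemma 1.** Identity (3) follows from $\theta_t^\top\zeta_t=0$. By (1),
$$\theta_*^\top(\theta_t-\theta_s)=\eta\sum_{i=s}^{t-1}\frac{e_i\,C(z)e_i}{n_i}+\eta(M_t-M_s).$$
It remains to show
$$\sum_{i=s}^{t-1}\frac{e_i\,C(z)e_i}{n_i}\ge\gamma\sum_{i=s}^{t-1}\frac{e_i^2}{n_i}-O(1). \tag{9}$$
If $C=1$, take $\gamma=1$. Otherwise let $\gamma=\min_{|z|=\lambda^{-1/2}}\operatorname{Re}C(z)$ and $\tilde e_i=e_i\mathbf 1_{i\ge s}$.

Apply Parseval's identity to the causal filter $C(z/\sqrt\lambda)$ and the sequence $\lambda^{-i/2}\tilde e_i\mathbf 1_{i\le m}$. For every $m\ge s$ this gives
$$\sum_{i=s}^m\lambda^{-i}\big(\tilde e_i\,C(z)\tilde e_i-\gamma\tilde e_i^2\big)\ge0 .$$
The weights $\lambda^i/n_i$ are positive and nonincreasing. Summation by parts therefore proves (9) for $\tilde e$, with no error term. Replacing $\tilde e$ by $e$ changes at most $\deg C$ terms, each by $O(1)$ in view of (7). ∎

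## Appendix B. Detailed Proof of Stability

**Proof of Lemma 6.** Let $m_t=e_t^2/Y_t$ and $m_t^*=\max_{0\le s\le t}m_s$. We have $Y_{t-j}\le\nu^{-j}Y_t$ and $\|\bar\varphi_t\|^2\lesssim Y_t$.

Since $\varrho<\nu$, (5) gives $\|\varphi_t\|^2\lesssim Y_t(1+m_t^*)$. Since $\lambda<\nu$, the same bound holds for $n_t$. Thus
$$m_t=\alpha_tn_t/Y_t\lesssim\alpha_t(1+m_t^*).$$
If $\alpha_t\to0$, then eventually $m_t\le(1+m_t^*)/2$. So $m_t^*$ is bounded, and the display gives $m_t\to0$. The other two bounds follow from (5) and (8). ∎

By the ergodic theorem, $\sum_{t<T}Y_t=O(T)$. Lemma 6 therefore implies that, on the event $\alpha_t\to0$,
$$R_T=o(T),\qquad \sum_{t<T}\|\chi_t\|^2=o(T),\qquad \frac{\tau_T}{T}\to\mathbb E\|\bar\zeta_0\|^2=\frac{\operatorname{tr}Q}{\sigma^2}>0. \tag{10}$$

**Proof of Lemma 7.** By (1) and $n_t\ge\lambda^jn_{t-j}$, we have $\sum_{t<T}(\theta_*^\top\zeta_t)^2\lesssim1+E_T$. The strong law gives $M_T=o(E_T)+O(1)$. Hence (4) yields
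$$\theta_*^\top\theta_T\ge\tfrac12\eta\gamma E_T-O(1). \tag{11}$$
Because $\|\theta_T\|\ge\|\theta_0\|>0$, this implies $1+E_T\lesssim\|\theta_T\|$.

Now sum (3), with $y_{t+1}=e_t+w_{t+1}$. The terms in $e_t^2$ contribute at most $\eta^2E_T$. By the strong law, the cross terms contribute $O(1+E_T)$, and
$$\sum_{t<T}\|\zeta_t\|^2w_{t+1}^2=(\sigma^2+o(1))\tau_T+O(1).$$
Therefore
$$\|\theta_T\|^2=(\eta^2\sigma^2+o(1))\tau_T+O(\|\theta_T\|). \tag{12}$$
Since $\tau_T\le T/\epsilon$, both $\|\theta_T\|$ and $E_T$ are $O(\sqrt T)$.

Suppose $\tau_T$ were bounded. Then $\|\theta_T\|$ would be bounded by (12), so $E_\infty<\infty$ and $\alpha_t\to0$. This contradicts (10). Hence $\tau_T\to\infty$, and (12) gives $\|\theta_T\|\sim\eta\sigma\sqrt{\tau_T}$. Dividing (11) by $\|\theta_*\|\|\theta_T\|$ proves the last claim. ∎

**Proof of Lemma 8.** Write $\theta_t=(f,g)$ and set $D=Bf-Gg$, a polynomial of degree at most $N-2$. Let $\|D\|$ be the Euclidean norm of its coefficients. Assumption 3 gives
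$$\|D\|\asymp\|\theta_t\|\sin\vartheta_t. \tag{13}$$

*The events.* Define
$$\mathcal A_t=\Big\{|D(z)w_{t+N}|\ge\tfrac\sigma2\|D\|,\ \ \max_{1\le j\le N}|w_{t+j}|\le L\Big\}.$$
Given $\mathcal F_t$, the variable $D(z)w_{t+N}$ has variance $\sigma^2\|D\|^2$ and fourth moment $O(\|D\|^4)$. By the Paley–Zygmund inequality, the first condition has conditional probability at least some deterministic $2p_*>0$. Choose $L$ so that the second condition fails with probability at most $p_*$.

*A one-step bound.* The only new entries of $\varphi_{s+1}$ are $y_{s+1}=e_s+w_{s+1}$ and $u_{s+1}$. Solve (1) at time $s+1$ for $u_{s+1}$, using $B(0)\ne0$, and apply (7). This gives
$$n_{s+1}\lesssim n_s+w_{s+1}^2+e_{s+1}^2. \tag{14}$$

*Some error must be large.* Fix $\delta\in(0,1]$. Suppose that $\mathcal A_t$ holds and that $|e_s|\le\delta\sin\vartheta_t$ for all $s\in[t,t+N]$.

By (14), $n_s\lesssim n_i$ whenever $t\le i\le s\le t+N$. Put $\ell_s=\theta_t^\top\varphi_s$. Since $\theta_s^\top\varphi_s=0$,
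$$|\ell_s|=|(\theta_t-\theta_s)^\top\varphi_s|\le\eta\sum_{i=t}^{s-1}|y_{i+1}|\sqrt{n_s/n_i}\lesssim1 .$$

Eliminate $u$ between the equations $\ell_s=f(z)y_s+g(z)u_s$ and $C(z)e_s=G(z)y_s+B(z)u_s$. Substituting $y_s=w_s+e_{s-1}$, we obtain
$$D(z)w_s=B(z)\ell_s-g(z)C(z)e_s-D(z)e_{s-1}.$$
At $s=t+N$, every time index on the right lies in $[t,t+N]$. Using (13) and the definition of $\mathcal A_t$,
$$\|\theta_t\|\sin\vartheta_t\lesssim1+\delta\|\theta_t\|\sin\vartheta_t,$$
with a constant independent of $t$ and $\delta$. Fix $\delta$ small. The inequality is then impossible once $\|\theta_t\|\sin\vartheta_t$ exceeds a constant.

*Its normalized size.* On $\mathcal A_t$ there is therefore a first $s\in[t,t+N]$ with $|e_s|>\delta\sin\vartheta_t$. By (14), $n_s\lesssim n_t+e_s^2$. The function $x\mapsto x/(n_t+x)$ is increasing and $n_t\ge\epsilon$, so
$$\alpha_s\gtrsim\frac{e_s^2}{n_t+e_s^2}\gtrsim\frac{\sin^2\vartheta_t}{n_t}\ge\|\zeta_t\|^2\sin^2\vartheta_t .\qquad∎$$

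**Proof of Theorem 2.**

*Step 1: epochs.* Let $t_k=\min\{t:\tau_t\ge k^2\}$ and $I_k=[t_k,t_{k+1})$. These times are finite by Lemma 7. The event $\{t\in I_k\}$ belongs to $\mathcal F_t$, and
$$\Big|\sum_{t\in I_k}\|\zeta_t\|^2-(2k+1)\Big|\le1/\epsilon .$$
By the Burkholder–Rosenthal inequality, the fourth moment of $\max_{t_k\le t\le t_{k+1}}|M_t-M_{t_k}|$ is $O(k^2)$. This maximum exceeds $k^{7/8}$ with probability $O(k^{-3/2})$. By Borel–Cantelli, it is $o(k)$.

Next write
$$\mathbf 1_{\mathcal A_t}-\mathbb P(\mathcal A_t\mid\mathcal F_t)=\sum_{j=1}^N\big[\mathbb P(\mathcal A_t\mid\mathcal F_{t+j})-\mathbb P(\mathcal A_t\mid\mathcal F_{t+j-1})\big].$$
For each fixed $j$, the summands are bounded martingale differences in $t$. Apply the same argument with weights $\mathbf 1_{t\in I_k}\|\zeta_t\|^2$, whose squares sum to $O(k)$. It gives
$$\sum_{t\in I_k}\|\zeta_t\|^2\mathbf 1_{\mathcal A_t}\ge2p_*k-o(k). \tag{15}$$

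*Step 2: alignment.* By Lemma 7, uniformly for $t_k\le t\le t_{k+1}$,
$$\cos\vartheta_t=\frac{\theta_*^\top\theta_t}{\|\theta_*\|\eta\sigma k}+o(1).$$
Thus (4) gives, uniformly for $t_k\le s\le t\le t_{k+1}$,
$$\cos\vartheta_t-\cos\vartheta_s\ge\frac{\gamma\,(E_t-E_s)}{\|\theta_*\|\sigma k}-o(1). \tag{16}$$

Fix $\delta\in(0,1/2)$. If $\cos\vartheta_s>1-\delta$ for some $s\in I_k$, then (16) gives $\cos\vartheta_{t_{k+1}}\ge1-\delta-o(1)$.

Otherwise, for large $k$, we have $\sin^2\vartheta_t\ge\delta$ throughout $I_k$, because $\liminf\cos\vartheta_t\ge0$. Since $\|\theta_t\|\to\infty$, Lemma 8 applies at every $t\in I_k$. Sum its conclusion over $I_k$. Each $\alpha_s$ is counted at most $N+1$ times, and the terms beyond the epoch contribute $O(1)$. By (15), $E_{t_{k+1}}-E_{t_k}\gtrsim\delta k$.

Combining the two cases, there is $\delta'>0$ such that
$$\cos\vartheta_{t_{k+1}}\ge\min\{1-\delta,\ \cos\vartheta_{t_k}+\delta'\}-o(1).$$
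Taking lower limits gives $\liminf_k\cos\vartheta_{t_k}\ge1-\delta$. Since $\delta$ is arbitrary, $\vartheta_{t_k}\to0$. By (16), $\vartheta_t\to0$.

*Step 3: stability.* Since $\varphi_t\perp\theta_t$, we have $|\theta_*^\top\varphi_t|\le\|\theta_*\|\|\varphi_t\|\sin\vartheta_t$. By (6),
$$\sqrt{\alpha_t}\lesssim\varrho^t+\sum_{j=0}^t\varrho^j\sin\vartheta_{t-j}\to0 .$$
So (10) holds. The ergodic theorem for $\bar\varphi_t$ and $w_t$ now gives items 1 and 2. Combining (10) with Lemma 7 gives item 3. ∎

## Appendix C. Detailed Proof of the Regret Law

**Proof of Lemma 9.** Subtracting the mean, assume $\mathbb EZ_0=0$. Following Wu (2005), write
$$Z_t=\sum_{j\ge0}\big(\mathbb E[Z_t\mid\mathcal F_{t-j}]-\mathbb E[Z_t\mid\mathcal F_{t-j-1}]\big).$$
For fixed $j$, the summands are martingale differences in $t$. Their $L^k$ norms are at most the effect of resampling $w_{t-j}$, which is summable in $j$. Burkholder's inequality therefore gives $\|\sum_{s=t}^{t+m-1}Z_s\|_{L^k}=O(\sqrt m)$ for every $k\ge2$.

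Take $m_t=\lceil t^{1/8}\rceil$. Markov's inequality and Borel–Cantelli give
$$\sum_{s=t}^{t+m_t-1}Z_s=o(m_t),\qquad \|Z_t\|\le t^{o(1)} .$$

Split time into consecutive blocks $[t,t+m_t)$. Within such a block, $\|x_s-x_t\|\le t^{-3/8+o(1)}$. By Young's inequality,
$$|x_s^\top Z_sx_s-x_t^\top Z_sx_t|\le t^{-1/16}\|x_t\|^2+t^{-11/16+o(1)} .$$
Also $\|x_t\|^2\le2\|x_s\|^2+t^{-3/4+o(1)}$.

Summing over the complete blocks gives $o(\sum_{t<T}\|x_t\|^2)+O(T^{1/3})$. The last incomplete block contributes at most $T^{1/8+o(1)}$. ∎

**Proof of Theorem 3.**

*The Lyapunov equation.* Let $0\ne a=(f,g)\in U$ and put $\bar e_t=a^\top\bar\psi_t$. This process is the output of the filter $(Bf-Gg)/(BC)$ driven by $w_t$. The filter is nonzero by Assumption 3, so $\Psi\succ0$ on $U$.

The pair $(\bar e_t,\bar n_t)$ satisfies (7) with a deterministic constant, so it also satisfies (9). Take expectations in (9), divide by the length of the interval and let that length grow. Since $C(z)\bar e_t=a^\top\bar\varphi_t$, we obtain
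$$a^\top Ha\ge\gamma\,\mathbb E[\bar e_0^2/\bar n_0]>0 .$$
The eigenvalues of $H$ on $U$ therefore have positive real part. The unique solution is $P=\int_0^\infty e^{-sH^\top}\Psi e^{-sH}\,ds$, which is positive definite on $U$.

*Normalized coordinates.* Write $\theta_t=\kappa_t(\theta_*+x_t)$ with $x_t\in U$. By Theorem 2, this is possible with $\kappa_t>0$ from some time $t_0$ on, and
$$x_t\to0,\qquad \kappa_t\sim\frac{\eta\sqrt{t\operatorname{tr}Q}}{\|\theta_*\|},\qquad \theta_*^\top\varphi_t=-x_t^\top\varphi_t\quad(t\ge t_0). \tag{17}$$
Set $x_t=0$ when $\theta_*^\top\theta_t\le0$ or $t<0$. Then $x_t$ is adapted.

The moment assumption gives $Y_t\le t^{o(1)}$. By Lemma 6, $|y_t|\le t^{o(1)}$. Hence $\|x_{t+1}-x_t\|\le t^{-1/2+o(1)}$.

The processes $Y_tI$, $\bar\psi_t\bar\psi_t^\top$ and $P\bar\zeta_t\bar\psi_t^\top$ are regular. Indeed, all the filters decay exponentially, and the Lipschitz estimate behind (8) controls the effect of resampling on $\bar\zeta_t$. Lemma 9 applies to each of them.

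Put
$$J_T=\sum_{t<T}x_t^\top\Psi x_t,\qquad S_T=J_T+\sqrt T .$$
Since $\Psi\succ0$ on $U$, we have $J_T\asymp\sum_{t<T}\|x_t\|^2$. Lemma 9 gives
$$\sum_{t<T}\|x_t\|^2Y_t=O(S_T),\qquad \sum_{t<T}(x_t^\top\bar\psi_t)^2=J_T+o(S_T). \tag{18}$$

*Regret in terms of $J_T$.* By (6) and (17), $e_t=-x_t^\top\bar\psi_t+r_t$, where
$$r_t=\sum_{j\ge0}\omega_j(x_t-x_{t-j})^\top\bar\varphi_{t-j}-\sum_{j=0}^t\omega_jx_{t-j}^\top\chi_{t-j}+O(\varrho^t).$$
Splitting at $j=t/2$ shows that the first sum is at most $t^{-1/2+o(1)}$ in absolute value. By (5) and $x_t\to0$, the squares of the second sum add up to $o(R_T)+O(1)$. Hence $\sum_{t<T}r_t^2\le T^{o(1)}+o(R_T)$.

Together with (18), this first gives $R_T=O(S_T)$. It then gives
$$\sum_{t<T}r_t^2=o(S_T),\qquad R_T=J_T+o(S_T). \tag{19}$$

*The energy balance.* Let $V_t=\theta_t^\top P\theta_t=\kappa_t^2x_t^\top Px_t$. With all sums taken over $t_0\le t<T$, the update gives
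$$\sum\frac{V_{t+1}-V_t}{\eta\kappa_t}=2\sum x_t^\top P\zeta_te_t+2\sum x_t^\top P\zeta_tw_{t+1}+\sum\frac{\eta}{\kappa_t}\,\zeta_t^\top P\zeta_t\,y_{t+1}^2. \tag{20}$$
We evaluate the four sums in turn.

For the left side, summation by parts gives
$$\frac{V_T}{\eta\kappa_{T-1}}+O(1)+O\Big(\sum_{t_0<t<T}\|x_t\|^2|\kappa_t-\kappa_{t-1}|\Big).$$
The first term is $o(\sqrt T)$. Also $|\kappa_t-\kappa_{t-1}|\lesssim|x_{t-1}^\top\zeta_{t-1}||y_t|=o(Y_t)$. By (18), the left side is $o(S_T)$.

In the first sum on the right, replace $\zeta_t$ by $\bar\zeta_t$, and then replace $e_t$ by $-x_t^\top\bar\psi_t$. By Cauchy–Schwarz, the two errors are at most constant multiples of
$$\Big(R_T\sum\|x_t\|^2\|\zeta_t-\bar\zeta_t\|^2\Big)^{1/2}\quad\text{and}\quad\Big(J_T\sum r_t^2\Big)^{1/2}.$$
Both are $o(S_T)$, by Lemma 6, (18) and (19). Lemma 9 and the Lyapunov equation now give
$$2\sum x_t^\top P\zeta_te_t=-2\sum x_t^\top PHx_t+o(S_T)=-J_T+o(S_T).$$

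The second sum on the right is $o(S_T)$ by the strong law, since $\zeta_t$ is bounded.

For the third sum, Lemma 6 gives
$$\|\zeta_ty_{t+1}-\bar\zeta_tw_{t+1}\|^2=o\big(Y_t(1+w_{t+1}^2)\big).$$
By the ergodic theorem, the nonnegative terms $\zeta_t^\top P\zeta_t\,y_{t+1}^2$ have Cesàro limit $\operatorname{tr}(PQ)$. Using (17) and summation by parts, the third sum is $(K+o(1))\sqrt T$.

Equation (20) now reads $J_T=K\sqrt T+o(J_T+\sqrt T)$. Hence $J_T\sim K\sqrt T$, and (19) completes the proof. ∎

## Appendix D. Detailed Proofs of the Comparisons

**Proof of Proposition 4.** The regulator is well defined by the argument in Section 3. Define the stationary process
$$\bar\theta_t=\eta\sum_{j\ge0}(1-\mu)^j\,\bar\zeta_{t-1-j}\,w_{t-j}.$$
Write $\bar\varphi_t=k_0w_t+\varphi_t'$, where $\varphi'_t$ is $\mathcal F_{t-1}$-measurable. The first coordinate of $k_0$ is one.

Given $\mathcal F_{t-1}$, the quantity $\bar\theta_t^\top\bar\varphi_t$ is a quadratic polynomial in $w_t$. Its leading coefficient is
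$$\eta\big(\|k_0\|^2w_{t-1}+k_0^\top\varphi'_{t-1}\big)/\bar n_{t-1},$$
which is nonzero almost surely because the noise has no atoms. For the same reason $\bar\theta_t^\top\bar\varphi_t\ne0$ almost surely. By the ergodic theorem, $T^{-1}\sum_{t<T}|\bar\theta_t^\top\bar\varphi_t|$ has a positive limit.

Suppose $R_T=o(T)$ along a subsequence. By (5) and (8), both $\sum\|\chi_t\|^2$ and $\sum\|\zeta_t-\bar\zeta_t\|^2$ are $o(T)$ along it.

Up to a decaying transient, $\theta_t-\bar\theta_t$ is the output of a stable filter driven by $\zeta_te_t+(\zeta_t-\bar\zeta_t)w_{t+1}$. The vectors $\zeta_t,\bar\zeta_t$ are bounded and $\sum_{t\le T}w_t^4=O(T)$. Cauchy–Schwarz therefore gives $\sum\|\theta_t-\bar\theta_t\|^2=o(T)$.

Since $\theta_t^\top\varphi_t=0$, another use of Cauchy–Schwarz gives $\sum|\bar\theta_t^\top\bar\varphi_t|=o(T)$ along the subsequence. This is a contradiction. ∎

**Proof of Proposition 5.** Write $\theta_t=(\xi_t,\kappa_t)$, so that $e_t=u_t=-\xi_ty_t/\kappa_t$. Take $\theta_0=(L,8L)$ with $L\ge2\eta$. Let $t_*$ be the first time at which $\kappa_t<4L$ or $|\xi_t|>2L$.

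For $t<t_*$, put
$$d_t=\frac{\eta y_t^2}{\kappa_tn_t}\le\frac12,\qquad \Pi_t=\prod_{s\le t}(1-d_s).$$
Since $\sum_{s\le t}\|\varphi_s\|^2/n_s\le\log n_t$, we have $n_t^{-\eta/(2L)}\le\Pi_t\le1$. The update gives
$$\xi_{t+1}=\Pi_t\Big(L+\eta\sum_{s\le t}\frac{y_sw_{s+1}}{n_s\Pi_s}\Big),\qquad \kappa_{t+1}=8L+\eta\sum_{s\le t}\frac{u_s^2}{n_s}+\eta\sum_{s\le t}\frac{u_sw_{s+1}}{n_s}.$$

Because $\sum_s\|\varphi_s\|^2n_s^{-3/2}\le2$, each of the two martingales, stopped at $t_*$, has variance at most $2\eta^2\sigma^2$. By Doob's inequality, both stay within $L/2$ of zero with probability at least $1-16\eta^2\sigma^2/L^2$.

On that event $t_*=\infty$, so $|u_t|\le|y_t|/2$ for all $t$. The plant equation then gives $n_T=O(T)$ and $\sum_{t<T}y_t^2\gtrsim T$ for large $T$. The displayed formulas give $\xi_t\gtrsim t^{-\eta/(2L)}$ and $\kappa_t=O(\log t)$. Hence
$$R_T=\sum_{t<T}\frac{\xi_t^2y_t^2}{\kappa_t^2}\gtrsim\frac{T^{1-\eta/L}}{\log^2T}.$$
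Choose $L$ so large that $\eta/L<\delta$ and $16\eta^2\sigma^2/L^2\le\delta$. ∎

## References

- Anderson, B. D. O. (1985). Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica* 21.
- Arora, S., Li, Z., Lyu, K. (2019). Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*.
- Åström, K. J., Wittenmark, B. (1973). On self tuning regulators. *Automatica* 9.
- Becker, A., Kumar, P. R., Wei, C.-Z. (1985). Adaptive control with the stochastic approximation algorithm: geometry and convergence. *IEEE Trans. Automat. Control* 30.
- Egardt, B. (1979). *Stability of Adaptive Controllers*. Springer.
- Gao, P., Fang, W., Zheng, Y., Zou, D. (2026). A mechanism study of delayed loss spikes in batch-normalized linear models. arXiv:2604.16809.
- Goodwin, G. C., Ramadge, P. J., Caines, P. E. (1980). Discrete-time multivariable adaptive control. *IEEE Trans. Automat. Control* 25.
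- Goodwin, G. C., Ramadge, P. J., Caines, P. E. (1981). Discrete time stochastic adaptive control. *SIAM J. Control Optim.* 19.
- Guo, L. (1995). Convergence and logarithm laws of self-tuning regulators. *Automatica* 31.
- Guo, L., Chen, H.-F. (1991). The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers. *IEEE Trans. Automat. Control* 36.
- Hall, P., Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Ioannou, P. A., Kokotović, P. V. (1984). Instability analysis and improvement of robustness of adaptive control. *Automatica* 20.
- Kumar, P. R., Praly, L. (1987). Self-tuning trackers. *SIAM J. Control Optim.* 25.
- Lai, T. L., Wei, C.-Z. (1987). Asymptotically efficient self-tuning regulators. *SIAM J. Control Optim.* 25.
- Liu, Z. (2026). Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.
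- Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Trans. Automat. Control* 22.
- Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.
- Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- Praly, L., Lin, S.-F., Kumar, P. R. (1989). A robust adaptive minimum variance controller. *SIAM J. Control Optim.* 27.
- Salimans, T., Kingma, D. P. (2016). Weight normalization: a simple reparameterization to accelerate training of deep neural networks. *NeurIPS*.
- Singh, R., Mete, A., Kar, A., Kumar, P. R. (2023). Finite time regret bounds for minimum variance control of autoregressive systems with exogenous inputs. arXiv:2305.16974.
- Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102.
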